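# A Priori Conservatism Bounds for Matrix Sum-of-Squares Relaxations with Non-Repeated Complex Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust semi-definite programs that depend rationally, through a linear fractional representation, on $m$ non-repeated complex parameters in a polydisc. For $1\le k\le m$ we prove that the order-$k$ matrix sum-of-squares relaxation of the full-block S-procedure loses at most a factor $O(\sqrt{m/k}\,\log 2m)$ in the uncertainty radius. The bound depends neither on the data nor on the size of the matrix inequality. We also construct instances that lose a factor $\Omega(\sqrt{m/k}/\log(2m/k))$, even with polynomially parameter-dependent multipliers of that order. Up to logarithms, this determines how well each of these relaxations approximates the structured singular value for non-repeated complex scalar blocks. For repeated parameters we show that no guarantee in terms of $m$ and $k$ exists.

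## 1. Introduction

Robust stability and performance questions for uncertain feedback interconnections lead to linear matrix inequalities (LMIs) that depend rationally on the uncertainty. For $x\in\mathbb C^m$ and $r>0$ let

$$\Delta(x)=\operatorname{diag}(x_1,\dots,x_m),\qquad \mathcal G_r=\{x\in\mathbb C^m:\ |x_i|\le r,\ i=1,\dots,m\}.$$

With $\operatorname{He}X=X+X^*$, define

$$F(x,y)=\operatorname{He}\big[D(y)+C(y)\Delta(x)(I-A\Delta(x))^{-1}B\big]\in\mathbb C^{p\times p},$$

where $C,D$ are affine in the design variable $y\in\mathbb R^n$. We call $A$ *well-posed at radius $r$* if $I-A\Delta(x)$ is invertible on $\mathcal G_r$. Our subject is the following program, whose value is $v_{\rm opt}(r)$:

$$\begin{array}{ll}\text{infimize}& c^Ty\\ \text{subject to}& A\text{ is well-posed at radius }r,\quad F(x,y)\succ0\ \text{ for all }x\in\mathcal G_r.\end{array}\tag{1}$$

The reciprocal of the supremal radius of well-posedness is the structured singular value $\mu(A)$ [17]. Its computation is NP-hard [20].

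For affine dependence, the matrix cube theorems [2, 3] give an a priori guarantee: whatever is robustly feasible at radius $\vartheta r$ is feasible for an LMI relaxation at radius $r$. The factor $\vartheta$ depends only on the uncertainty structure. For nonlinear dependence, Scherer and Hol [19] regarded such guarantees as out of reach. They instead used matrix sums of squares (SOS) to construct an asymptotically exact family of relaxations; see also [5]. This leaves open how much conservatism a given member of the family can have.

Effective Positivstellensätze for matrices [11], and the recent optimal scalar bounds [6, 23], do not answer this question. They involve the positivity margin relative to the norm of the data, and robust feasibility at a larger radius does not control this ratio. Data-independent results are known for diagonal scalings, the simplest relaxation. Bounds on their gap to $\mu$ go back to Megretski [15], and the bound $\sqrt m$ follows from Ball's complex plank theorem [1]. Treil [21] proved that the gap is unbounded. For the higher orders in (1), we know of no guarantee that improves with the order, and of no proof that their gap is unbounded.

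We show that the worst-case factor at order $k\le m$ is $\sqrt{m/k}$, up to logarithms. Thus the relaxations of [19] do obey a matrix cube theorem for (1). On the other hand, no order $k=m^{o(1)}$ improves on the exponent $1/2$ of diagonal scalings.

Section 2 states the results. Section 3 derives mean-square estimates from well-posedness, and Section 4 converts them into certificates. The lower bound is proved in Section 5. Repeated parameters are discussed in Section 6. Throughout, $c_0,c_1,\dots$ are positive absolute constants, $\rho$ is the spectral radius, and $\|\cdot\|$ is the Euclidean or spectral norm.

## 2. The relaxations and their conservatism

### 2.1. Sum-of-squares matrices on the polydisc

Polynomials are taken in $x$ and $\bar x$. Let $\mathcal M_k(r)$ consist of all matrices

$$T_0^*T_0+\sum_{i=1}^m(r^2-|x_i|^2)\,T_i^*T_i,\qquad \deg T_0\le k,\quad\deg T_i\le k-1,$$

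with rectangular polynomial matrices $T_i$. After separating real and imaginary parts, these are the certificates of [19].

The relaxation in [19, Section 6] combines them with the full-block S-procedure [18]. For $w\in\mathbb C^m$ and $v\in\mathbb C^p$ put

$$Q(w,v)=2\operatorname{Re}v^*(C(y)w+D(y)v).$$

We call $y$ *$k$-feasible at radius $r$* if there are $\epsilon>0$ and a Hermitian $2m\times2m$ matrix $P$, with Hermitian form $P(w,z)$, such that

$$\begin{pmatrix}\Delta(x)\\ I\end{pmatrix}^{*}P\begin{pmatrix}\Delta(x)\\ I\end{pmatrix}-\epsilon I\in\mathcal M_k(r),\tag{2}$$

$$P(w,Aw+Bv)<Q(w,v)\quad\text{for all }(w,v)\ne0.\tag{3}$$

These are LMIs, with Gram matrices of size at most $m\binom{2m+k}{k}$. Inserting $w=\Delta(x)z$ with $z=Aw+Bv$ shows that they imply feasibility for (1). Let $u_k(r)$ be the infimum of $c^Ty$ over all $k$-feasible $y$.

### 2.2. The main results

**Theorem 1.** *Let $1\le k\le m$ and $\vartheta=c_1\sqrt{m/k}\,\log(2m)$. For all $p,n$, all data and all $r>0$, every $y$ that is feasible for (1) at radius $\vartheta r$ is $k$-feasible at radius $r$. In particular,*

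$$v_{\rm opt}(r)\le u_k(r)\le v_{\rm opt}(\vartheta r).$$

**Theorem 2.** *For all $1\le k\le m$ there is a matrix $A\in\mathbb C^{m\times m}$ that is well-posed at radius $c_2\sqrt{m/k}/\log(2m/k)$ and admits neither of the following certificates at radius one:*

*(i) $\epsilon>0$ and $P$ satisfying (2), with $P(w,Aw)\le0$ for all $w$;*

*(ii) $\epsilon>0$ and a polynomial matrix $\Pi$ of degree at most $k$ with*

$$\operatorname{He}[\Pi^*(I-A\Delta)]-\epsilon I\in\mathcal M_k(1).$$

Since (3) with $v=0$ gives the inequality in (i), no $y$ is $k$-feasible at radius one for this $A$. With $B=0$, $C=0$, $D=1$, every $y$ is feasible for (1) at the stated radius. Hence Theorem 1 is optimal up to logarithmic factors.

*Remark 1.* Certificate (ii) includes the direct relaxation of $(I-A\Delta)^*(I-A\Delta)\succ0$. It also includes that of the Lyapunov inequality $X-(A\Delta)^*X(A\Delta)\succ0$ with a Hermitian polynomial matrix $X$ of degree less than $k$: take $\Pi=\frac12X(I+A\Delta)$.

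Let $\mu_k(A)$ be the infimum of all $1/r$ for which (2) holds with some $P$ such that $P(w,Aw)$ is negative definite. The two theorems give the following.

**Corollary 1.** *For $m$ non-repeated complex scalar blocks and $1\le k\le m$,*

$$c_2\frac{\sqrt{m/k}}{\log(2m/k)}\ \le\ \inf\{\theta:\ \mu_k(A)\le\theta\mu(A)\text{ for all }A\}\ \le\ c_1\sqrt{m/k}\,\log(2m).$$

For fixed $0<a<1/2$, a factor $m^{a+o(1)}$ is therefore reached by LMIs of size $\exp(m^{1-2a+o(1)})$. Within this family, order $m^{1-2a-o(1)}$ is necessary.

## 3. Mean-square estimates

### 3.1. The matrix of squared moduli

Let $W_A=(|A_{ab}|^2)_{a,b}$. The number $\rho(W_A)$ governs mean-square stability under white multiplicative noise [14]. We show that it is controlled by $\mu(A)^2$. The proof is inspired by the variational approach to the complex plank theorem [1, 16].

**Lemma 1.** *If $A\in\mathbb C^{m\times m}$ is well-posed at radius $R$, then $\rho(W_A)\le c_0\log(2m)/R^2$.*

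*Proof.* By homogeneity assume $\rho(W_A)=1$. Restrict $A$ to the support of a Perron vector of $W_A$, and apply the diagonal similarity given by the square roots of its entries. Both steps preserve well-posedness, so we may assume that every row of $A$ has norm one. Then $\|A\|\le\sqrt m$.

Put $\varepsilon=1/(2+\log m)$. Let $w$ maximize

$$\Phi(w)=\sum_i|w_i|^{2-\varepsilon}|(Aw)_i|^{\varepsilon}$$

on the unit sphere, and set $z=Aw$. Hölder's inequality gives $0<\Phi(w)\le m^{\varepsilon/2}\le e$.

Fix $i$ with $w_i\ne0$, and let $\xi$ be the conjugate transpose of row $i$. Consider $w'=w+\tau\xi$ and $z'=Aw'$, so that $z_i'=z_i+\tau$. If $z_i=0$, the $i$-th term of $\Phi$ gains a positive multiple of $|\tau|^\varepsilon$, while the other terms and the normalization lose $O(|\tau|)$. Hence $z_i\neq0$.

Let $\pi_j=|w_j|^{2-\varepsilon}|z_j|^\varepsilon/\Phi(w)$. Concavity of the logarithm and maximality yield

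$$\sum_{\pi_j>0}\pi_j\Big((2-\varepsilon)\log\Big|\frac{w_j'}{w_j}\Big|+\varepsilon\log\Big|\frac{z_j'}{z_j}\Big|\Big)\le\log\frac{\Phi(w')}{\Phi(w)}\le\log\|w'\|^2 .$$

Average over the circle $|\tau|=e|z_i|$. By Jensen's formula every logarithm on the left has nonnegative mean, and $\log|z_i'/z_i|$ has mean one. The right side has mean at most $\log(1+|\tau|^2)\le|\tau|^2$. Thus $\varepsilon\pi_i\le e^2|z_i|^2$, which gives $|w_i/z_i|^{2-\varepsilon}\le e^3/\varepsilon$. Consequently

$$|w_i/z_i|^2\le(e^3/\varepsilon)^{1+\varepsilon}\le c_0\log(2m).$$

Set $x_i=w_i/z_i$ if $w_i\neq0$, and $x_i=0$ otherwise. Then $z=A\Delta(x)z$ with $z\ne0$, so $R^2<c_0\log(2m)$. ∎

### 3.2. Random time-invariant uncertainty

Define $H(x)=(I-A\Delta(x))^{-1}A$ and $W(x)=W_{H(x)}$. Even for well-posed $A$, the entries of $H$ can be exponentially large at some points of the polydisc. The next result shows that they are small in mean square. Put $L=\lceil\log_4m\rceil$ and $\tau_0=1/(2L+2)$.

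**Theorem 3.** *Let $A$ be well-posed at radius $1+4\sqrt{c_0\log(2m)}$. If the $x_i$ are independent and uniform on the circle $|x_i|^2=\tau_0$, then, entrywise,*

$$\mathbb E\,W(x)\le\sum_{j\ge1}2^jW_A^j .$$

*Proof.* We have $I-A\Delta(x+x')=(I-A\Delta(x))(I-H(x)\Delta(x'))$. Lemma 1 applied to $H(x)$ therefore gives $\rho(W(x))\le1/16$ on $\mathcal G_1$. In particular $(W^j)_{ll}\le16^{-j}$. By compactness, $\|W^j\|=O(8^{-j})$ uniformly on $\mathcal G_1$, which justifies the termwise operations below.

Fix indices $a,b$. Let $f_j(x)$ be the holomorphic vector of all products $H_{i_0i_1}\cdots H_{i_{j-1}i_j}$ along paths from $i_0=a$ to $i_j=b$. Then $\|f_j\|^2=(W^j)_{ab}$.

Since $\partial_lH_{ii'}=H_{il}H_{li'}$, the gradient is $\nabla f_j=g_1+\dots+g_j$. Here $g_s$ is indexed by a path and an index $l$, and arises by inserting $l$ into step $s$ of the path. Hence $\|g_s\|^2=(W^{j+1})_{ab}$.

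Insertions at distant steps are almost orthogonal. Indeed, let $s'=s+d$ with $d\ge1$. Regrouping factors shows that corresponding entries of $g_s$ and $g_{s'}$ have a product of modulus $|XY|$. Here $X$ is the product along the original path, and $Y$ is the product along

$$a\to\dots\to i_{s-1}\to l\to i_{s'}\to\dots\to b$$

times the product along the loop $l\to i_s\to\dots\to i_{s'-1}\to l$. The shortened path has $j-d+1$ steps and the loop has $d+1$ steps. Summing over all paths and all $l$ gives

$$\sum|X|^2=m(W^j)_{ab},\qquad\sum|Y|^2\le16^{-d-1}(W^{j-d+1})_{ab}.$$

Therefore

$$2|\langle g_s,g_{s'}\rangle|\le4^{-d-1}(mW^j+W^{j-d+1})_{ab}.\tag{4}$$

Let $\phi_j(\tau)$ be the mean of $\|f_j\|^2$ on the torus $|x_i|^2=\tau$. Parseval's identity shows that $\phi_j'(\tau)$ is at most the mean of $\|\nabla f_j\|^2$, because $\sum_l\alpha_l\le\sum_l\alpha_l^2$ for every multi-index $\alpha$. Use the Cauchy–Schwarz inequality for $d\le L$ and (4) for $d>L$ to obtain

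$$\phi_j'\le(2L+1)j\phi_{j+1}+\sum_{L<d<j}(j-d)4^{-d-1}(m\phi_j+\phi_{j-d+1}).$$

For $0\le\tau\le\tau_0$ set $\theta=2-\tau/\tau_0\in[1,2]$ and $\Psi=\sum_jj\theta^{j-1}\phi_j$. Then

$$\sum_j\theta^j\phi_j'\le\Big(2L+1+2m\sum_{d>L}4^{-d-1}+2\sum_{d\ge1}4^{-d-1}2^{d-1}\Big)\Psi\le(2L+2)\Psi=\Psi/\tau_0 .$$

Hence $\sum_j\theta^j\phi_j$ is nonincreasing in $\tau$. It follows that $\phi_1(\tau_0)\le\sum_j2^j\phi_j(0)$, as claimed. ∎

## 4. Proof of Theorem 1

Fix $y$. Rescaling $x$ and $w$ lets us assume that $y$ is feasible for (1) at radius

$$R=2+8\sqrt{c_0\log(2m+2)}.$$

We need to prove $k$-feasibility at some radius $r$ with $R/r\le\vartheta$; it then also holds at all smaller radii.

After a congruence in $v$ we have $\operatorname{He}D=I$, so $Q=\|v\|^2+2\operatorname{Re}v^*Cw$. Write

$$F=I+\operatorname{He}Y,\qquad Y=\sum_{j\ge1}Y_j,\qquad Y_j=C\Delta(A\Delta)^{j-1}B .$$

For $x\in\mathcal G_R$, the $Y_j(x)$ are Fourier coefficients of $t\mapsto F(e^{\mathrm it}x,y)$. This function is positive definite pointwise and has mean $I$. Hence

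$$\|Y_j(x)\|\le1\quad\text{on }\mathcal G_R.\tag{5}$$

### 4.1. Small orders

Let $r=R/(20\sqrt{32m\log(32m)})$. Suppose there are $\lambda_i\ge0$ such that

$$Q(w,v)-\sum_i\lambda_i(r^2|z_i|^2-|w_i|^2),\qquad z=Aw+Bv,$$

is positive definite in $(w,v)$. Then $P=\sum_i\lambda_i(r^2|z_i|^2-|w_i|^2)+\epsilon\|z\|^2$ proves $1$-feasibility for small $\epsilon$.

Otherwise, separation gives a nonzero covariance matrix. The corresponding circular complex Gaussian vector $(w,v)$ satisfies $\mathbb EQ\le0$ and $\mathbb E|w_i|^2\le r^2\mathbb E|z_i|^2$. The first inequality implies $\mathbb E\|v\|^2\le4\mathbb E\|Cw\|^2$. With probability at least $29/32$, we have for all $i$

$$|z_i|^2\ge\frac{\mathbb E|z_i|^2}{32m},\qquad|w_i|^2\le\log(32m)\,\mathbb E|w_i|^2,\qquad\|v\|^2\le32\,\mathbb E\|v\|^2 .$$

By the Paley–Zygmund inequality, $\|Cw\|^2\ge\frac12\mathbb E\|Cw\|^2$ with probability at least $1/8$.

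Some nonzero sample therefore satisfies $w=\Delta(x)z$ with $x\in\mathcal G_{R/20}$, and $\|v\|\le16\|Cw\|$. Well-posedness gives $v\ne0$ and $Cw=Y(x)v$. This contradicts the bound $\|Y(x)\|\le1/19$ from (5).

Thus order one achieves the factor $O(\sqrt{m\log 2m})$. This proves Theorem 1 for $k=O(\log 2m)$. From now on we can assume

$$\ell:=\lfloor(k-1)/2\rfloor\ge\max\{2,\log(2m)\}.$$

### 4.2. Scaling the data

By (5), $\|Y\|\le1$ on $\mathcal G_{R/2}$. For unit vectors $\xi,\eta$, a Schur complement then shows that

$$\tilde A=\begin{pmatrix}A&B\xi\\ \eta^*C/R&0\end{pmatrix}$$

is well-posed at radius $R/2$. Lemma 1 gives $\rho(W_A)\le\rho(W_{\tilde A})\le1/16$.

Let $C_a$ be column $a$ of $C$ and $B_b$ row $b$ of $B$. Choose $\eta,\xi$ with $|\eta^*C_a|=\|C_a\|$ and $|B_b\xi|=\|B_b\|$. The last diagonal entry of $W_{\tilde A}^{j+2}$ yields

$$\|C_a\|^2(W_A^j)_{ab}\|B_b\|^2\le R^216^{-j-2}\qquad(j\ge0).$$

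Let $\beta_b=\|B_b\|^2+\delta$ and $d=\sum_{j\ge0}8^jW_A^j\beta$. For small $\delta>0$,

$$W_Ad\le d/8,\qquad \|B_b\|^2\le d_b,\qquad\sum_a\|C_a\|^2d_a\le m^2R^2.$$

With $Z=\operatorname{diag}(\sqrt{d_a})$, replace $(A,B,C)$ by $(Z^{-1}AZ,Z^{-1}B,CZ)$. This affects neither (1) nor $k$-feasibility. Now $\|B\|^2\le m$, $\|C\|\le mR$, and all row sums of $W_A$ are at most $1/8$. By Theorem 3, the Taylor coefficients of $H$ satisfy

$$\sum_\alpha\operatorname{tr}(H_\alpha^*H_\alpha)\,\tau_0^{|\alpha|}\le m.\tag{6}$$

### 4.3. Construction of a certificate

Set $r^2=q\tau_0\ell/(4em)<1$, where the absolute constant $q\le1/25$ is fixed below. Then $R/r=O(\sqrt{m/k}\,\log 2m)$, as required.

Write $X\preccurlyeq_jX'$ for $X'-X\in\mathcal M_j(r)$, and use the same notation for the associated Hermitian forms. The inequalities

$$\Big\|\sum_{i=1}^Na_i\Big\|^2\le N\sum_{i=1}^N\|a_i\|^2,\qquad \pm2\operatorname{Re}a^*b\le t\|a\|^2+\|b\|^2/t\quad(t>0)$$

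hold in this sense, since the differences are sums of squares.

Let $T$ be homogeneous of degree $j$ in $(x,\bar x)$, where $1\le j\le2m$, with coefficients $T_\gamma$. There are at most $(4em/j)^j$ monomials of degree $j$. By telescoping, each has squared modulus $\preccurlyeq_jr^{2j}$. Hence

$$T^*T\preccurlyeq_j(q\tau_0\ell/j)^j\,\Big\|\sum_\gamma T_\gamma^*T_\gamma\Big\|\,I.\tag{7}$$

This is the coefficient estimate familiar from Bohr's theorem in several variables [7].

*The leading terms.* For small $j$, (7) is too weak, so we apply it to powers, as in [4]. For $1\le j\le\ell+1$ let $X_j=\operatorname{He}Y_j$ and $s=\lceil\ell/j\rceil$, so that $\ell\le js\le2\ell$.

Regard $x$ and $\bar x$ as independent variables in $\mathcal G_1$. Then $\|X_j^s\|\le2^s$ by (5). Parseval's identity and (7) give $X_j^{2s}\preccurlyeq_{2\ell}\kappa_j^{2s}I$ with $\kappa_j=2q^{j/2}$. In the identity

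$$2s(1+t)=(t^{2s}+2st+2s-1)+(1-t^{2s}),$$

the first bracket is nonnegative on $\mathbb R$ and hence SOS. Substituting $t=X_j/\kappa_j$ gives $X_j\succcurlyeq_{2\ell}-\kappa_jI$. Since $q\le1/25$,

$$\sum_{j=1}^{\ell+1}X_j\succcurlyeq_{2\ell}-\tfrac12I.\tag{8}$$

*The remainder.* Put $S=\sum_{j=0}^\ell(A\Delta)^j$ and $E=(A\Delta)^{\ell+1}$. The degree-$j$ part of $H$ is $H_j=(A\Delta)^jA$. By (6) and (7),

$$H_j^*H_j\preccurlyeq_jm(q\ell/j)^jI\quad(1\le j\le\ell),\qquad \|H_0\|^2\le m.$$

Note that $(q\ell/j)^j\le e^{\ell}$, $m\le e^\ell$ and $\Delta^*\Delta\preccurlyeq_1I$. Thus, for some $c_3\ge1$ independent of $q$,

$$S^*S\preccurlyeq_\ell c_3^\ell I,\qquad E^*E\preccurlyeq_{\ell+1}(c_3q)^\ell I,\qquad\|B\|^2,\|C\|^2\le c_3^\ell .$$

Treat $z$ and $v$ as free vectors, and introduce the residual $\zeta=z-A\Delta z-Bv$. Then

$$z=SBv+S\zeta+Ez.\tag{9}$$

Fix $q$ with $c_3^4q\le1/40$. Taking squared norms in (9) and absorbing the last term gives

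$$\|z\|^2\preccurlyeq_{2\ell}6c_3^{2\ell}(\|v\|^2+\|\zeta\|^2),\qquad\|C\Delta Ez\|^2\preccurlyeq_{2\ell}\tfrac1{256}(\|v\|^2+\|\zeta\|^2).\tag{10}$$

Here we used $\ell+2\le2\ell$. By (9),

$$Q(\Delta z,v)=\|v\|^2+\sum_{j=1}^{\ell+1}v^*X_jv+2\operatorname{Re}v^*C\Delta Ez+2\operatorname{Re}v^*C\Delta S\zeta .$$

Bound the third term below by $-\frac1{16}\|v\|^2-16\|C\Delta Ez\|^2$, and the fourth by $-\frac18\|v\|^2-8\|C\Delta S\zeta\|^2$. With (8) and (10), this gives $Q(\Delta z,v)\succcurlyeq_{2\ell}\frac14\|v\|^2-\lambda_0\|\zeta\|^2$ for some $\lambda_0$.

Adding a small multiple of the first inequality in (10), we find $\lambda>0$ and $0<\epsilon<1$ with

$$Q(\Delta z,v)+\lambda\|\zeta\|^2\succcurlyeq_{2\ell}\epsilon\|v\|^2+2\epsilon\|z\|^2.\tag{11}$$

### 4.4. Extraction of the multiplier

The constant Hermitian form

$$\Theta(w,z,v)=Q(w,v)+\lambda\|z-Aw-Bv\|^2-\epsilon\|w\|^2-\epsilon\|v\|^2$$

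has a positive definite $v$-block. Its minimum over $v$ is attained at a linear function $V(w,z)$. Define $P(w,z)=\Theta(w,z,V(w,z))$. Then $P(w,Aw+Bv)\le\Theta(w,Aw+Bv,v)$, which implies (3).

By (11), $\Theta(\Delta z,z,v)\succcurlyeq_{2\ell}\epsilon\|z\|^2$. Substituting $v=V(\Delta z,z)$ raises the order by one. Since $2\ell+1\le k$, we obtain (2). ∎

## 5. Proof of Theorem 2

We build a loop in which the signal passes twice through one large network. The two gains can be exponentially large or small, but they are almost reciprocal. A relaxation of low order cannot certify that both passes see the same parameters.

The network is a discretized Cauchy transform. The idea of using such singular integral operators to separate $\mu$ from its upper bound goes back, to our recollection, to Treil [21].

If $m/k$ is below a fixed constant, then $A=I$ proves the theorem for small $c_2$. Otherwise let

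$$K=2k+1,\qquad\Lambda=\lceil K\log N\rceil,$$

where $N$ is the largest integer with $\Lambda N^2+2K\le m$. We can assume that $N$ exceeds any prescribed absolute constant. We construct a matrix of size $\Lambda N^2+2K$ and pad it with zeros.

### 5.1. A well-posed interconnection

The *grid nodes* are the pairs $a=(j,l)$ with $0\le j<\Lambda N$ and $0\le l<N$. Put $s_a=\exp(\pi(j+\mathrm il)/N)$ and $u_a=s_a^2$. Add two *ports*, $0$ and $\infty$, and define a skew-symmetric matrix $\Gamma$ by

$$\Gamma_{ab}=\frac{s_as_b}{u_a-u_b}\ \ (a\ne b),\qquad\Gamma_{a0}=\frac1{s_a},\qquad\Gamma_{a\infty}=-s_a,\qquad\Gamma_{0\infty}=-1.$$

Its off-diagonal entries equal $1/\det(U_a,U_b)$, where $U_a=(s_a,1/s_a)$, $U_0=(0,1)$ and $U_\infty=(1,0)$.

There is one uncertainty channel for each grid node. There are also $2K$ *chain channels* $[0],\dots,[2K-1]$, with parameters $\omega_0,\dots,\omega_{2K-1}$. Set

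$$\kappa=\tfrac1{16}N^{-K-1}e^{-8\Lambda}\in[e^{-13\Lambda},e^{-8\Lambda}].$$

The map $z=Aw$ is defined by $\hat z=\Gamma\hat w$ and

$$\hat w_a=w_a/N^2,\qquad\hat w_\infty=\kappa w_{[K-1]},\qquad\hat w_0=\kappa w_{[2K-1]},$$

$$z_a=\hat z_a,\qquad z_{[0]}=\hat z_\infty,\qquad z_{[K]}=\hat z_0,\qquad z_{[i]}=w_{[i-1]}\quad(i\ne0,K).$$

A nonzero solution of $z=A\Delta(x)z$ gives a nonzero solution of $\hat z=\Gamma\operatorname{diag}(g)\hat z$. The gains are $g_a=x_a/N^2$ at the grid nodes, and $\kappa$ times a product of $K$ chain parameters at each port.

If the coordinates of two grid nodes differ by $(j,l)$, then

$$|\Gamma_{ab}|^{-2}=4\sinh^2(\pi j/N)+4\sin^2(\pi l/N).$$

With $l$ reduced modulo $N$ to $|l|\le N/2$, this is at least $16(j^2+l^2)/N^2$. For $|j|>N$ it grows exponentially in $|j|/N$. Summing over grid nodes thus gives $\sum_b|\Gamma_{ab}|^2\le c_4N^2\log N$, with $c_4\ge1$.

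Let $R=N/\sqrt{8c_4\log N}$ and $x\in\mathcal G_R$. Consider the weights $|g_ag_b\Gamma_{ab}^2|$.

- Those between one grid node and all other grid nodes sum to at most $1/8$.
- Those between one port and all grid nodes sum to at most $\kappa R^{K+1}\Lambda e^{2\pi\Lambda}\le1/16$.
- The weight between the two ports is at most $1/256$.

The total at every node is at most $1/4$. By Lemma 3 in the appendix, $A$ is well-posed at radius $R$. By the choice of $N$, this radius is at least a constant multiple of $\sqrt{m/k}/\log(2m/k)$.

We now exclude (i) and (ii) at radius $r=36$. Replacing $A$ by $36A$ then proves the theorem.

### 5.2. The two passes

Give all grid parameters the same value $t\in[-r,r]$, and put $g=t/N^2$. Let $\Gamma'$ and $\Gamma''$ be the grid matrices with zero diagonal and off-diagonal entries $u_b/(u_a-u_b)$ and $u_a/(u_a-u_b)$. Both are diagonally similar to the grid block of $\Gamma$. By well-posedness, their eigenvalues satisfy $|\lambda_i|\le N^2/R$. Moreover,

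$$\Gamma''-\Gamma'=\mathbf 1\mathbf 1^T-I,\tag{12}$$

where $\mathbf 1$ is the all-ones vector.

Close the grid loops and apply the port inputs $\hat w_\infty=1$, $\hat w_0=0$. The grid signals are $-s_a\varphi_a$, where $\varphi=(I-g\Gamma')^{-1}\mathbf 1$. By rotational symmetry, $\varphi_{(j,l)}$ does not depend on $l$. The output at $\infty$ is therefore $-g\sum_au_a\varphi_a=0$. The output at $0$ is $-f(t)$, with $f=1-g\mathbf 1^T\varphi$.

For the inputs $\hat w_0=1$, $\hat w_\infty=0$, the grid signals are $\tilde\varphi_a/s_a$, where $\tilde\varphi=(I-g\Gamma'')^{-1}\mathbf 1$. The output at $0$ vanishes in the same way. The output at $\infty$ is $\tilde f(t)=1+g\mathbf 1^T\tilde\varphi$.

The rank-one determinant formula and (12) give

$$f=\prod_i\Big(1-\frac g{1-g\lambda_i}\Big),\qquad\tilde f=\prod_i\Big(1+\frac g{1-g\lambda_i}\Big).$$

There are $\Lambda N^2$ factors, and $|g\lambda_i|\le r/R$. For large $N$, the numbers $\log|f|$ and $\log|\tilde f|$ thus differ from $-\Lambda t$ and $\Lambda t$, respectively, by at most $\Lambda$. The attenuated gains $a=\kappa|f|$ and $b=\kappa|\tilde f|$ satisfy

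$$\log a\ge-\Lambda t-14\Lambda,\qquad\log b\ge\Lambda t-14\Lambda,\qquad ab<1.\tag{13}$$

### 5.3. Matching the moments

**Lemma 2.** *There are nonzero, finitely supported positive measures $\nu,\tilde\nu$ on $[-r,r]$ such that, for all polynomials $q$ of degree at most $2k$,*

$$\int qa^2\,d\nu=\int q\,d\tilde\nu,\qquad\int qb^2\,d\tilde\nu=\int q\,d\nu.\tag{14}$$

*Proof.* Let $M(t)=(1,t,\dots,t^{2k})$. We need zero to lie in the convex hull of the compact set of vectors $(a^2M,-M)$ and $(-M,b^2M)$. If it does not, separation gives real polynomials $q_1,q_2$ of degree at most $2k$ with

$$q_2>a^2q_1,\qquad q_1>b^2q_2\qquad\text{on }[-r,r].$$

Since $ab<1$, both are positive. By (13), $\chi=\log(q_2/q_1)$ satisfies $\chi(-t)-\chi(t)>4\Lambda t-56\Lambda$. The mean of this difference over $[0,36]$ exceeds $16\Lambda\ge16k$.

On the other hand, for every $\zeta\in\mathbb C$,

$$\frac1r\int_0^r\Big|\log\Big|\frac{t+\zeta}{t-\zeta}\Big|\Big|\,dt\le\frac1r\int_{-r}^r\log\Big(1+\frac{2r}{|t-\zeta|}\Big)dt\le2\int_0^1\log\Big(1+\frac2s\Big)ds<4.$$

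Together, $q_1$ and $q_2$ have at most $4k$ roots. The mean is therefore at most $16k$, a contradiction. Finally, (14) with $q=1$ shows that neither measure vanishes. ∎

### 5.4. A separating functional

We combine the two measures into a functional that is consistent at low degree, in the spirit of [9].

*An unrolled solution.* For $h\in\mathbb Z$ define $\gamma_h\in\mathbb Z^{2K}$ by $\gamma_0=0$ and $\gamma_{h+1}=\gamma_h+e_{h\bmod2K}$, with the standard unit vectors $e_i$. Then $\|\gamma_h-\gamma_{h'}\|_1=|h-h'|$. Define nonvanishing amplitudes by $\alpha_0=1$ and

$$\alpha_h(t)/\alpha_{h-1}(t)=\begin{cases}-\kappa f(t),&h\equiv K\pmod{2K},\\ \kappa\tilde f(t),&h\equiv0\pmod{2K},\\ 1,&\text{otherwise.}\end{cases}$$

Let $\psi_h(t)\in\mathbb C^m$ have the entry $\alpha_h$ in chain channel $[h\bmod2K]$. If $h\equiv K$ or $h\equiv0$, it also has grid entries: the response from Section 5.2 to the input $\kappa\alpha_{h-1}$ at port $\infty$ or $0$, respectively. All other entries vanish.

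Restrict all polynomials to grid parameters $t$, unimodular chain parameters $\omega$, and zero padding parameters. By Section 5.2, the formal Fourier series

$$z=\sum_{h\in\mathbb Z}\omega^{\gamma_h}\psi_h(t)$$

satisfies $z=A\Delta z$ coefficientwise.

*Local integrals.* For $j\in\mathbb Z$, let $\nu_j$ be $|\alpha_{jK-1}|^{-2}\nu$ if $j$ is odd, and $|\alpha_{jK-1}|^{-2}\tilde\nu$ if $j$ is even. Call $j$ *admissible* for a set of integers if that set lies in the open interval $((j-1)K,(j+1)K)$. Every set of diameter at most $2k<K$ has an admissible $j$.

Let $|h-h'|\le2k$, and let $X(t)$ be a polynomial matrix of degree at most $2k$. We claim that

$$I_{hh'}(X)=\int\psi_h^*X\psi_{h'}\,d\nu_j$$

is the same for all $j$ admissible for $\{h,h'\}$. If both $j$ and $j+1$ are admissible, then $h,h'$ lie strictly between $jK$ and $(j+1)K$. In that case $\psi_h$ and $\psi_{h'}$ are constant vectors times $\alpha_{jK}$, and the claim is exactly (14).

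Shifting $h$ by $2K$ multiplies $\psi_h$ by $-\kappa^2f\tilde f$. Shifting $j$ by $2$ divides $\nu_j$ by the squared modulus of this factor. Hence $I_{h+2K,h'+2K}=I_{hh'}$.

*The functional.* A polynomial matrix of degree at most $2k$ restricts to $S=\sum_\beta S_\beta(t)\omega^\beta$ with $\|\beta\|_1\le2k$. Define

$$\mathcal L(S)=\sum_{h=0}^{2K-1}\ \sum_{|h'-h|\le2k}I_{hh'}(S_{\gamma_h-\gamma_{h'}}).$$

Clearly $\mathcal L(I)>0$.

Let $T,T'$ have degree at most $k$, and let $\sigma(t)$ be a polynomial with $\deg\sigma+\deg T+\deg T'\le2k$. The Fourier coefficient $(Tz)_\beta=\sum_hT_{\beta-\gamma_h}\psi_h$ involves only those $h$ with $\|\beta-\gamma_h\|_1\le k$. They form a set of diameter at most $2k$, for which we choose an admissible $j(\beta)$.

Expanding $\mathcal L(\sigma T^*T')$ gives the sum of $I_{hh'}(\sigma T_{\beta-\gamma_h}^*T'_{\beta-\gamma_{h'}})$ over all triples $(h,h',\beta)$ modulo the shift $(2K,2K,\mathbf 1)$. Only finitely many classes contribute. Grouping them by $\beta$ yields

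$$\mathcal L(\sigma T^*T')=\sum_{\beta\in\mathbb Z^{2K}/\mathbb Z\mathbf 1}\int\sigma\,(Tz)_\beta^*(T'z)_\beta\,d\nu_{j(\beta)}.\tag{15}$$

Each constraint $r^2-|x_i|^2$ restricts to $r^2-t^2$ or to a positive constant. By (15), $\mathcal L$ is nonnegative on $\mathcal M_k(r)$.

Since $z_\beta=A(\Delta z)_\beta$, a certificate (i) would give

$$\epsilon\mathcal L(I)\le\sum_\beta\int P\big((\Delta z)_\beta,A(\Delta z)_\beta\big)\,d\nu_{j(\beta)}\le0.$$

For a certificate (ii), equation (15) gives $\mathcal L(\operatorname{He}[\Pi^*(I-A\Delta)])=0$, and again $\epsilon\mathcal L(I)\le0$. Both contradict $\mathcal L(I)>0$. ∎

## 6. Repeated parameters

Theorem 1 needs the assumption that each parameter occurs once. The counterexample uses unitaries that commute only locally, in the spirit of [22].

**Proposition 1.** *Let $k\ge1$, $L=4k+4$ and $\Delta(x)=\operatorname{diag}(x_1I_{2L},x_2I_{2L})$. There is a matrix $A$ that is well-posed at every radius, but admits neither certificate of Theorem 2 at order $k$ and radius one.*

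*Proof.* Take the two lattice paths from $(0,0)$ to $(L,L)$ along the boundary of $[0,L]^2$. Each edge is a channel, with parameter $x_1$ if horizontal and $x_2$ if vertical. The signal $z$ of an edge is the signal $w$ of its predecessor. Both initial edges receive $\frac12(w_{\rm upper}-w_{\rm lower})$, formed from the two final edges. The loop gain is $\frac12(x_1^Lx_2^L-x_2^Lx_1^L)=0$, so $A$ is well-posed at every radius.

Let $U_1,U_2$ be the horizontal and vertical shifts on $\ell^2(\mathbb Z^2/\mathbb Z(L,L))$. Give $U_2$ the sign $-1$ on the edges starting at $(i,L/2)$ with $i\ge L/2$. The basis vector $\delta_0$ at the origin then satisfies

$$\tfrac12(U_1^LU_2^L-U_2^LU_1^L)\delta_0=\delta_0.$$

Transporting $\delta_0$ along the two paths gives a tuple $Z=(Z_a)$ of unit vectors with $Z=A\Delta(U)Z$.

The shifts commute on every lattice square except one and its translates by $\mathbb Z(L,L)$. These squares are at distance more than $2k$ from both paths. Hence the letters of any word of length at most $2k$ in $U_1^{\pm1},U_2^{\pm1}$ can be permuted when it acts on some $Z_a$.

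For $\deg S\le2k$ we may therefore define $\mathcal L(S)=\langle Z,S(U,U^*)Z\rangle$. Then $\mathcal L(T^*T')=\langle TZ,T'Z\rangle$ for $T,T'$ of degree at most $k$. Moreover, $\mathcal L$ vanishes on multiples of $1-|x_i|^2$, and $\mathcal L(I)>0$. We conclude as in Section 5.4. ∎

## 7. Conclusions

For rational dependence on $m$ non-repeated complex parameters, the order-$k$ matrix SOS relaxation has worst-case conservatism $\sqrt{m/k}$, up to logarithmic factors, for all $k\le m$. The upper bound holds because well-posedness forces the closed-loop transfer matrix to be small in mean square. The lower bound comes from a cancellation between two passes that low-degree certificates cannot detect.

We have not determined the exact logarithmic factors, and we have not treated real parameters or full blocks. Theorem 2 concerns certificates that are quadratic in the signals, as in [19]. It covers neither scalarized relaxations of higher degree in the signals nor arbitrary algorithms.

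## A. An auxiliary result

The matching expansion below is a known property of Cauchy matrices; see [12] for related identities. The recursion is that of Heilmann and Lieb [10]; see also [13].

**Lemma 3.** *Let $U_a\in\mathbb C^2$ be finitely many pairwise independent vectors. Set $\Gamma_{ab}=1/\det(U_a,U_b)$ for $a\neq b$, and $\Gamma_{aa}=0$. If $\sum_b|g_ag_b\Gamma_{ab}^2|\le1/4$ for every $a$, then $I-\Gamma\operatorname{diag}(g)$ is invertible.*

*Proof.* We first show that the products of entries of $\Gamma$ along all cyclic orders of a set of at least three nodes sum to zero. A change of basis and a rescaling of the vectors multiply all these products by a common factor. So we may assume $U_a=(u_a,1)$.

Every cyclic order arises uniquely by inserting a fixed node $c$ into an edge $a\to b$ of a cyclic order of the other nodes. This multiplies the product by

$$\frac{u_a-u_b}{(u_a-u_c)(u_c-u_b)}=\frac1{u_a-u_c}-\frac1{u_b-u_c}.$$

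The sum over the edges telescopes to zero.

Let $Z_S$ be the principal minor of $I-\Gamma\operatorname{diag}(g)$ on $S$. Only fixed points and transpositions survive in its permutation expansion. For $a\in S$ this gives

$$Z_S=Z_{S\setminus\{a\}}+\sum_{b\in S\setminus\{a\}}g_ag_b\Gamma_{ab}^2\,Z_{S\setminus\{a,b\}}.$$

By induction on $|S|$, we obtain $|Z_S/Z_{S\setminus\{a\}}-1|\le2\cdot\frac14=\frac12$. In particular $Z_S\ne0$. ∎

## References

1. K. Ball. The complex plank problem. *Bull. London Math. Soc.*, 33:433–442, 2001.
2. A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.*, 12:811–833, 2002.
3. A. Ben-Tal, A. Nemirovski, and C. Roos. Extended matrix cube theorems with applications to $\mu$-theory in control. *Math. Oper. Res.*, 28:497–523, 2003.
4. V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani. Weak decoupling, polynomial folds, and approximate optimization over the sphere. In *Proc. FOCS*, 2017.
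5. P.-A. Bliman. A convex approach to robust stability for linear systems with uncertain scalar parameters. *SIAM J. Control Optim.*, 42:2016–2042, 2004.
6. A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
7. H.P. Boas and D. Khavinson. Bohr's power series theorem in several variables. *Proc. Amer. Math. Soc.*, 125:2975–2979, 1997.
8. J. Doyle. Analysis of feedback systems with structured uncertainties. *IEE Proc. D*, 129:242–250, 1982.
9. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 259:613–622, 2001.
10. O.J. Heilmann and E.H. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.*, 25:190–232, 1972.
11. L. Huang. On the complexity of matrix Putinar's Positivstellensätz. arXiv:2406.13980, 2024.
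12. M. Ishikawa, H. Kawamuko, and S. Okada. A Pfaffian–Hafnian analogue of Borchardt's identity. *Electron. J. Combin.*, 12, 2005.
13. L. Lovász and M.D. Plummer. *Matching Theory*. North-Holland, Amsterdam, 1986.
14. J. Lu and R.E. Skelton. Mean-square small gain theorem for stochastic control: discrete-time case. *IEEE Trans. Automat. Control*, 47:490–494, 2002.
15. A. Megretski. On the gap between structured singular values and their upper bounds. In *Proc. 32nd IEEE Conf. Decision and Control*, 1993.
16. O. Ortega-Moreno. The complex plank problem, revisited. *Discrete Comput. Geom.*, 71, 2024.
17. A. Packard and J. Doyle. The complex structured singular value. *Automatica*, 29:71–109, 1993. (The notion originates in [8].)
18. C.W. Scherer. LPV control and full block multipliers. *Automatica*, 37:361–375, 2001.
19. C.W. Scherer and C.W.J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.*, 107:189–211, 2006.
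20. O. Toker and H. Özbay. On the complexity of purely complex $\mu$ computation and related problems in multidimensional systems. *IEEE Trans. Automat. Control*, 43:409–414, 1998.
21. S. Treil. The gap between complex structured singular value $\mu$ and its upper bound is infinite. Preprint, 2000.
22. D. Voiculescu. Asymptotically commuting finite rank unitary operators without commuting approximants. *Acta Sci. Math. (Szeged)*, 45:429–431, 1983.
23. Y. Zhao and T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.
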